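\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm}

\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\sS}{\mathcal S}
\newcommand{\sA}{\mathcal A}
\newcommand{\sQ}{\mathcal Q}
\newcommand{\sU}{\mathcal U}
\newcommand{\sE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\Rm}{R^{\rm m}}
\newcommand{\Bm}{B^{\rm m}}
\newcommand{\Bi}{B^{\rm i}}
\newcommand{\reg}{\mathrm{reg}}

\title{Minimax Bounds on Mutual and Individual Regret\\ for Transfer in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much $\aleph$ agents can gain by sharing observations when they learn different tasks in the same Markov decision process with $S$ states, $A$ actions and diameter $D$. Tuynman and Ortner bounded their mutual regret after $T$ steps by $\tilde O(DS\sqrt{A\aleph T}+\aleph\sqrt{SAT})$. We show that, up to logarithmic factors and lower order terms, the minimax rate is $\sqrt{DSA\aleph T}+\aleph\sqrt{SAT}$. Our algorithm does not know $D$, adapts to the bias span, and is also optimal when the tasks are learned in sequence. For $T\ge D^2S^3A$ we further show that the smallest expected regret that can be guaranteed to every single agent is $\tilde\Theta\big(\sqrt{SAT}+\min\{\sqrt{DSAT},(DSAT^2/\aleph)^{1/3}\}\big)$. In general the two optima cannot be attained together, and we identify the trade-off between them.
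\end{abstract}

\section{Introduction}

A learner that has solved one task in some environment should find a second task there easier, because part of what it has observed concerns the environment and not the task. Exploiting this is the aim of \textit{transfer learning}. In reinforcement learning (RL) the effect is hard to measure, since the learner chooses its own samples and may never have visited the states that matter for the second task. The surveys of Taylor \& Stone \cite{taylor} and Lazaric \cite{lazaric} describe many settings and evaluation criteria.

Tuynman \& Ortner \cite{TO} proposed to measure transfer by the reduction in \textit{regret} that it brings about. A comparison of two upper bounds, however, does not tell how large this reduction really is. For that one needs the optimal regret both with and without transfer. The latter is known, and this paper supplies the former.

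\subsection{Mutual and Individual Regret in a Multi-Agent Setting}

In the model of \cite{TO}, $\aleph$ agents act in a Markov decision process (MDP) with $S$ states, $A$ actions and diameter $D$. The transition probabilities are common, every agent has its own unknown reward function, and all observations are shared. The \textit{mutual regret} is the sum of the agents' regrets. The main theorem of \cite{TO} bounds it after $T$ steps, with probability $1-\delta$, by
\begin{equation}\label{eq:old}
15\big(D\sqrt S+\sqrt\aleph\big)\sqrt{SA\aleph T\log(8A\aleph T/\delta)} .
\end{equation}
Among the questions left open there are what can be achieved with a rate-optimal base algorithm, what holds for tasks that are learned in sequence, and whether a benefit can be guaranteed to a particular agent. We answer these three questions in the minimax sense.

\subsection{Related Work}

For a single agent, UCRL2 has regret $\tilde O(DS\sqrt{AT})$, and there is a lower bound of $\Omega(\sqrt{DSAT})$ \cite{JOA}. Writing $H\le D$ for the span of the optimal bias, Zhang \& Ji \cite{ZJ} obtained the rate $\tilde O(\sqrt{HSAT})$ for known $H$, and Boone \& Zhang \cite{BZ} obtained it efficiently and without prior knowledge. The sharpest bounds we know are those of Zamir, Zurek \& Chen \cite{ZZC}. Their lower order term is $HS^2A$ if $H$ is known and $H^2S^3A$ otherwise.

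For several agents under the average reward criterion, Agarwal et al.\ \cite{AGA} prove $\tilde O(DS\sqrt{A\aleph T})$ for a common reward function, as does Theorem~2 of \cite{TO}. For different reward functions we know of no improvement on \eqref{eq:old}. More is known for episodic problems. The closest work is by Woo, Joshi \& Chi \cite{WJC}, who obtain the optimal $\sqrt\aleph$ speedup of the average regret for different but known reward functions. Zhang \& Wang \cite{ZW} treat agents in similar MDPs, and Wu et al.\ \cite{WBY} treat rewards that change between episodes. Lancewicki et al.\ \cite{LRM} bound the individual regret of agents that all have the same task. For bandits, Baek \& Farias \cite{BF} observed that minimizing total regret may distribute the cost of exploration very unevenly. Learning good policies for many rewards without regard to regret is studied, again in episodic MDPs, in \cite{menard,LYCF,RC,CZ}.

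We use several known ideas. Our algorithm is a variant of KL-UCRL \cite{FCG,TM}. Divergence balls whose radius does not grow with the number of outcomes appear in \cite{BK,HT,cappe}, and the underlying deviation bound is used for episodic RL in \cite{tiapkin}. Splitting an optimistic value function into the true one and a remainder with small cumulative variance follows \cite{AOM,ZJD,ZZC}. Exploration by inverse visit counts is related to \cite{menard,LYCF}. Our lower bounds build on the construction of \cite{JOA} and the averaging argument of \cite{ACFS}.

\subsection{Contributions and Outline}

Our main result (Theorem~\ref{thm:up}) replaces \eqref{eq:old} by
\[
\tilde O\big(\sqrt{HSA\aleph T}+\aleph\sqrt{SAT}+DS^2A+\aleph DSA\big).
\]
The cost of learning the transitions thus drops by a factor of at least $\sqrt{DS}$, up to logarithms. The algorithm needs to know none of $D$, $H$ and $T$. The theorem allows the agents to move in any fixed order, so that it covers sequential transfer. Theorem~\ref{thm:low} shows that both leading terms are necessary. The main observation behind the upper bound is that confidence sets which are too small to contain the true MDP still give optimistic gains \textit{and} keep the span of the optimistic values of order $D$.

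Theorems~\ref{thm:ind} and~\ref{thm:indlow} determine which pairs of mutual and individual regret are achievable. It turns out that the $\sqrt\aleph$ speedup on average does not carry over to single agents.

\medskip
Sections~\ref{sec:mdp} and~\ref{sec:transfer} fix notation and setting. Section~\ref{sec:main} contains the algorithm and all results, which are interpreted in Section~\ref{sec:disc}. Section~\ref{sec:open} lists what remains open. The proofs are given in the appendix.

\section{MDP Preliminaries}\label{sec:mdp}

\begin{defn}
An MDP has a set $\sS$ of $S\ge2$ states, a set $\sA$ of $A$ actions, and an initial state $s_1$. Playing the pair $z=(s,a)$ produces a random reward in $[0,1]$ with mean $r(z)$ and, independently, a next state with distribution $p_z$.
\end{defn}

For a distribution $q$ and a function $v$ on $\sS$, we write $qv$ for the mean and $\sigma_q(v)$ for the standard deviation of $v$ under $q$. Further, $\spn(v):=\max v-\min v$, and $\KL$ is the Kullback--Leibler divergence. The letters $c,C$ denote positive absolute constants, $x\lesssim y$ means $x\le Cy$, and $\tilde O,\tilde\Theta$ hide logarithmic factors.

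\subsection{The Diameter and the Bias}

Let $d_y(s)$ be the minimal expected time to reach state $y$ from state $s$. We assume that the MDP is communicating, that is, the \textit{diameter} $D:=\max_{s,y}d_y(s)\ge1$ is finite. Then
\begin{equation}\label{eq:hit}
d_y(y)=0,\qquad d_y(s)=1+\min_a p_{s,a}d_y\quad(s\ne y).
\end{equation}
The optimal average reward $\rho^*$ does not depend on the initial state, and there is a \textit{bias} function $h$ with
\begin{equation}\label{eq:bell}
\rho^*+h(s)=\max_a\{r(s,a)+p_{s,a}h\},
\end{equation}
see \cite{puterman}. It satisfies $\spn(h)\le D$ \cite{BT}.

\subsection{Regret and Gaps}

An agent collecting rewards $r_1,\dots,r_T$ has \textit{regret} $T\rho^*-\sum_t r_t$. The \textit{gap} of $z=(s,a)$ is $\Delta(z):=\rho^*+h(s)-r(z)-p_zh\in[0,2D]$. If playing $z$ gives reward $r_t$ and leads to $s'$, then
\begin{equation}\label{eq:dec}
\rho^*-r_t=\Delta(z)+\big(r(z)-r_t\big)+\big(p_zh-h(s')\big)+\big(h(s')-h(s)\big).
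\end{equation}
In particular, over any fixed time interval the expected regret exceeds the expected sum of gaps by at most $D$.

\section{Transfer Learning}\label{sec:transfer}

\subsection{Parallel and Sequential Transfer}

There are $\aleph$ agents and $m\le\aleph$ tasks. All tasks have the same transition probabilities. Task $j$ has mean rewards $r^j$, optimal average reward $\rho^{*,j}$ and bias $h^j$, and we set
\[
H:=\max\{1,\spn(h^1),\dots,\spn(h^m)\}\le D.
\]
Agent $\alpha$ works on task $j(\alpha)$. This assignment is known, while rewards and transition probabilities are not. The two theorems of \cite{TO} concern $m=\aleph$ and $m=1$.

A \textit{schedule}, fixed in advance, specifies for each step a nonempty set of active agents. Each of them makes one \textit{move}, knowing the observations of all agents from earlier steps. Given the past, the outcomes of these moves are independent. Inactive agents keep their state. In the \textit{parallel} setting all agents are always active. In the \textit{sequential} setting they are active one after the other, which amounts to a single learner that is given $\aleph$ tasks in a row.\footnote{All agents start in $s_1$. The upper bounds do not use this, and also hold if each task starts where the previous one ended.}

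\subsection{Mutual and Individual Regret}

Let $T_\alpha$ be the number of moves of agent $\alpha$ in the first $T$ steps. We write $\tau_j:=\sum_{\alpha:j(\alpha)=j}T_\alpha$ and $\tau:=\sum_\alpha T_\alpha$. The \textit{individual regret} $R_T^\alpha$ is $T_\alpha\rho^{*,j(\alpha)}$ minus the reward that $\alpha$ has collected, and the \textit{mutual regret} is $\Rm_T:=\sum_\alpha R_T^\alpha$.

\section{Minimax Regret Bounds for Multi-Agent Learning}\label{sec:main}

\subsection{KL-UCRL with Shared Information and Small Confidence Sets}

Let $n(z)$ be the number of visits to $z$ by all agents so far, rounded down to a power of two, with $n(z)=0$ before the first visit. Let $\hat p_z$ be the empirical distribution of the first $n(z)$ next states observed at $z$, where observations of the same step are ordered by agent. In the same way, define the rounded count $n^j(z)$ and the empirical mean reward $\hat r^j(z)$ from the visits of the agents with task $j$. With
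\[
\ell_n:=\log\frac{20S^2Am(n+1)^2}{\delta},\qquad \eps_n:=\frac{\ell_n}{n},
\]
the optimistic rewards and the sets of transition probabilities are
\begin{equation}\label{eq:conf}
\tilde r^j(z):=\min\big\{1,\hat r^j(z)+\sqrt{\eps_{n^j(z)}}\big\},\qquad
\sQ(z):=\big\{q:\KL(\hat p_z\,\|\,q)\le\eps_{n(z)}\big\}.
\end{equation}
If the respective count is zero, then $\tilde r^j(z):=1$, or $\sQ(z)$ is the set of all distributions. Algorithm~\ref{alg} plans with the operator and the accuracy
\begin{equation}\label{eq:op}
\sU^jv(s):=\max_a\Big\{\tilde r^j(s,a)+\max_{q\in\sQ(s,a)}qv\Big\},\qquad
\eta:=\frac1{2\max\{1,\max_z n(z)\}}.
\end{equation}

\begin{algorithm}[ht]
\caption{Multi-agent KL-UCRL with small confidence sets}\label{alg}
\textbf{Input:} $\sS$, $\sA$, the assignment of agents to tasks, and $\delta\in(0,1)$.\\
In each step $t=1,2,\dots$:
\begin{enumerate}
\item For each task $j$, start a new \textit{episode} if $t=1$ or if one of the numbers $n(z)$, $n^j(z)$ has just changed. In that case compute $u^j$ with $\spn(\sU^ju^j-u^j)\le\eta$.
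\item Each active agent, having task $j$ and being in state $s$, plays an action that attains the maximum in $\sU^ju^j(s)$.
\item Share all observations and update counts and estimates.
\end{enumerate}
\end{algorithm}

A suitable $u^j$ always exists and can be found by value iteration (Remark~\ref{rem:plan}). Note that a ball which is to contain $p_z$ needs in general a radius of order $S/n$. The radius in \eqref{eq:conf} lacks this factor $S$.

\subsection{Upper Bound on the Mutual Regret}

Throughout, $L:=\ell_\tau=O(\log(SAm\tau/\delta))$.

\begin{theorem}\label{thm:up}
For every schedule, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies for all $T$
\[
\Rm_T\le C\Big(\sqrt{H\log(4H)\,SA\tau L}+\sum_{j=1}^m\sqrt{SA\tau_jL}+DSAL\,(SL+\aleph)\Big).
\]
\end{theorem}

Since $\sum_j\sqrt{\tau_j}\le\sqrt{m\tau}$, we obtain the following special cases.

\begin{corollary}\label{cor:up}
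Up to an additive $\tilde O(DS^2A+\aleph DSA)$, the mutual regret is
\begin{align*}
&\tilde O\big(\sqrt{(H+m)SA\aleph T}\big)&&\text{in the parallel setting,}\\
&\tilde O\Big(\sqrt{HSA\textstyle\sum_\alpha T_\alpha}+\textstyle\sum_\alpha\sqrt{SAT_\alpha}\Big)&&\text{in the sequential setting.}
\end{align*}
\end{corollary}

For $T\ge\aleph A$ the parallel bound is, up to logarithms, never worse than \eqref{eq:old}. Indeed, both additive terms are then at most $DS\sqrt{A\aleph T}$ unless $\aleph T<S^2A$, in which case \eqref{eq:old} is vacuous. The term $\aleph DSA$ also occurs in the proof in \cite{TO}, where it is absorbed in the last step. This requires a restriction on $T$: for very many agents and small $T$ no algorithm satisfies \eqref{eq:old}, see Remark~\ref{rem:old}.

\subsection{Lower Bound on the Mutual Regret}

For the lower bounds, fix $S,A\ge4$ and $D\ge8\log_2S$. An \textit{instance} consists of transition probabilities with diameter at most $D$ together with reward distributions for the $m$ tasks. The algorithm may know $D$, $T$ and the schedule.

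\begin{theorem}\label{thm:low}
Suppose that $\tau\ge DSA$ and $\tau_j\ge SA$ for all $j$. For every algorithm there is an instance with
\[
\E\Rm_T\ge c\Big(\sqrt{DSA\tau}+\sum_{j=1}^m\sqrt{SA\tau_j}\Big).
\]
\end{theorem}

Theorem~\ref{thm:up} with $\delta=1/\tau$ bounds the expected regret. Hence in the parallel setting with $m=\aleph$ the minimax mutual regret is $\tilde\Theta(\sqrt{(D+\aleph)SA\aleph T})$ once $T\ge DS^3A/\aleph+DSA\min\{D,\aleph\}$.

\subsection{Bounds on the Individual Regret}

We now consider the parallel setting with $m=\aleph$. To help an agent with a hard task, the others may have to visit pairs that are useless to themselves. We therefore add an \textit{exploration phase} of $T_0$ steps. During this phase Algorithm~\ref{alg} is run with \eqref{eq:conf} replaced by
\begin{equation}\label{eq:expl}
\tilde r^j(z):=\frac1{\max\{1,n(z)\}},\qquad \sQ(z):=\big\{q:\KL(\hat p_z\,\|\,q)\le S\eps_{n(z)}\big\}.
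\end{equation}
At step $T_0+1$ all agents start a new episode and return to \eqref{eq:conf}, keeping all observations.

\begin{theorem}\label{thm:ind}
Let $T\ge D^2S^3A$, $\delta=1/T$ and $T_0\ge48L\sqrt{SAT}$. With an exploration phase of $T_0$ steps,
\[
\max_\alpha\E R_T^\alpha\le CL^2\Big(T_0+T\sqrt{\frac{HSA}{T+\aleph T_0}}\Big),\qquad
\E\Rm_T\le CL^2\big(\aleph T_0+\sqrt{HSA\aleph T}\big).
\]
\end{theorem}

The next result shows that individual guarantees have to be paid for with mutual regret in just this way.

\begin{theorem}\label{thm:indlow}
Let $T\ge DSA$. If an algorithm satisfies $\E\Rm_T\le\Bm$ and $\max_\alpha\E R_T^\alpha\le\Bi$ on all instances, then
\[
\Bi\ge c\,T\sqrt{\frac{DSA}{T+\Bm}} .
\]
This holds even if the reward functions are known.
\end{theorem}

An individual guarantee $\Bi$ implies the mutual guarantee $\aleph\Bi$, so it suffices to consider $\Bm\le\aleph\Bi$.

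\begin{corollary}\label{cor:ind}
Let $S,A\ge4$, $D\ge8\log_2S$ and $T\ge D^2S^3A$. Up to constant and logarithmic factors, a pair of guarantees with $\Bm\le\aleph\Bi$ is achievable if and only if
\begin{equation}\label{eq:region}
\Bm\ge\sqrt{(D+\aleph)SA\aleph T}\qquad\text{and}\qquad \Bi\ge T\sqrt{\frac{DSA}{T+\Bm}} .
\end{equation}
For every $\aleph$, the minimax value of $\max_\alpha\E R_T^\alpha$ is
\[
\tilde\Theta\Big(\sqrt{SAT}+\min\Big\{\sqrt{DSAT},\ \big(DSAT^2/\aleph\big)^{1/3}\Big\}\Big).
\]
\end{corollary}

\section{Discussion}\label{sec:disc}

Without transfer the minimax regret is of order $\sqrt{DSAT}$. With $\aleph$ different tasks, the optimal regret per agent is of order $\sqrt{(1+D/\aleph)SAT}$. In the worst case, sharing is therefore worth a factor of $\sqrt{\min\{\aleph,D\}}$, whether the tasks are learned at the same time or in sequence. With more than $D$ agents, the transitions no longer contribute to the leading term, and each agent pays as much as in a bandit problem with $SA$ arms.

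For the worst-off agent the picture is different. As long as $\aleph\le\sqrt{T/(DSA)}$, sharing does not improve its minimax rate at all. In particular, there is no individual speedup for a fixed number of agents as $T\to\infty$. Beyond this threshold the rate decreases like $\aleph^{-1/3}$, until it reaches $\sqrt{SAT}$ at $\aleph=D\sqrt{T/(SA)}$. The power $T^{2/3}$ is familiar from other problems in which information is available only through costly actions \cite{ACDK}.

The two objectives can be in conflict. Take $T=\aleph^2SA$ with $\aleph\ge DS$. An algorithm with optimal mutual regret has average regret $\tilde O(\sqrt{SAT})$, but by Theorem~\ref{thm:indlow} it leaves some agent on some instance with regret of order $\sqrt{DSAT}$. A longer exploration phase guarantees $\tilde O(D^{1/3}\sqrt{SAT})$ to all agents.

Theorem~\ref{thm:up} also gives an improvement for a single agent. Without prior knowledge it attains $\tilde O(\sqrt{DSAT})$ for $T\ge DS^3A$, whereas the prior-free bound of \cite{ZZC} requires $T\ge D^2S^3A$ when $H$ is of order $D$. On the other hand, the results of \cite{ZZC} cover weakly communicating MDPs and are better when $H$ is much smaller than $D$. Their lower bound for prior-free algorithms concerns guarantees that involve $H$ but not $D$, so it does not conflict with ours.

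\section{Open Questions and Future Work}\label{sec:open}

Our upper and lower bounds match up to logarithmic factors and beyond a polynomial number of steps. We do not know the optimal lower order terms. Some term of order $\aleph D$ is needed by Remark~\ref{rem:old}, but both $\aleph DSA$ and $DS^2A$ may be improvable. Likewise, the optimal individual regret for $T<D^2S^3A$ is open.

Unlike Algorithm~\ref{alg}, the best choice of $T_0$ uses $T$ and a bound on $D$, and an adaptive choice would be desirable. Finally, minimax bounds do not say how much one given task helps another. A problem-dependent theory of this is still missing.

\appendix

\section{Proof of Theorem~\ref{thm:up}}

\subsection{Confidence Sets}

\begin{lemma}\label{lem:hel}
If $\KL(q\|q')\le\eps$ or $\KL(q'\|q)\le\eps$, then for every $v$,
\[
|(q'-q)v|\le2\sqrt\eps\,\sigma_q(v)+\eps\,\spn(v),\qquad \sigma_{q'}(v)\le\sigma_q(v)+\sqrt\eps\,\spn(v).
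\]
\end{lemma}
\begin{proof}
Let $e:=\sqrt{q'}-\sqrt q$ and $w:=v-qv$, so that $|w|\le\spn(v)$. The squared Hellinger distance $\|e\|_2^2$ is at most either divergence. The first claim follows from $(q'-q)v=\sum_s(2\sqrt{q(s)}\,e(s)+e(s)^2)w(s)$ and Cauchy--Schwarz. For the second, $\sigma_{q'}(v)\le\|\sqrt{q'}\,w\|_2\le\|\sqrt q\,w\|_2+\|ew\|_2$.
\end{proof}

The next lemma is known up to constants \cite{HT,cappe}. We include a proof for completeness.

\begin{lemma}\label{lem:kinf}
Fix $v$, and let $\hat p$ be the empirical distribution of independent samples $X_1,\dots,X_n$ from $p$. With probability at least $1-(n+1)e^{-n\eps}$ there is a distribution $q$ with $\KL(\hat p\|q)\le\eps$ and $qv\ge pv$.
\end{lemma}
\begin{proof}
If $pv=\max v$, then $q=\hat p$ works almost surely. Otherwise let $x:=(pv-v)/(\max v-pv)$. Then $px=0$ and $\min x=-1$, and we need $qx\le0$.

For $\lambda\in[0,1]$ the product $G(\lambda):=\prod_i(1+\lambda x(X_i))$ has nonnegative factors and mean one. Let $\lambda^*$ maximize it. For $b\in\{0,1\}$ and $t\in[0,1]$ we have $G((1-t)\lambda^*+tb)\ge(1-t)^nG(\lambda^*)$. Integrating on both sides of $\lambda^*$ gives $\int_0^1G\ge G(\lambda^*)/(n+1)$. By Markov's inequality, $G(\lambda^*)\le e^{n\eps}$ with the stated probability.

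As $G(\lambda^*)\ge1$, the function $1+\lambda^*x$ is positive on the support of $\hat p$. Put $q_0:=\hat p/(1+\lambda^*x)$ there and $q_0:=0$ elsewhere. Let $\kappa:=q_0x=\frac1n(\log G)'(\lambda^*)$. The total mass of $q_0$ is $1-\lambda^*\kappa$. If $\lambda^*<1$, then $\kappa\le0$ and $\lambda^*\kappa=0$, and we take $q:=q_0$. If $\lambda^*=1$, then $\kappa\ge0$, and we obtain $q$ by adding mass $\kappa$ at a state with $x=-1$. In both cases $q$ is a distribution with $qx\le0$ and $\KL(\hat p\|q)\le\frac1n\log G(\lambda^*)\le\eps$.
\end{proof}

As usual, we may assume that the successive next states at each $z$, and the successive rewards at each $z$ in each task, are read from independent i.i.d.\ sequences. Let $\sE$ be the event that for all $z$, all $j$ and all $n\in\{1,2,4,\dots\}$ the estimates $\hat p,\hat r^j$ from the first $n$ entries satisfy:
\begin{itemize}
\item[(E1)] for each $v\in\{h^1,\dots,h^m\}\cup\{-d_y:y\in\sS\}$ there is $q$ with $\KL(\hat p\|q)\le\eps_n$ and $qv\ge p_zv$;
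\item[(E2)] $\KL(\hat p\|p_z)\le S\eps_n$;
\item[(E3)] $(\hat p-p_z)h^j\le\sqrt{2\eps_n}\,\sigma_{p_z}(h^j)+D\eps_n$;
\item[(E4)] $|\hat r^j-r^j(z)|\le\sqrt{\eps_n}$.
\end{itemize}
For given $(z,n)$ these are $S+3m+1\le3Sm$ conditions, and each fails with probability at most $(n+1)e^{-\ell_n}$. For (E1) this is Lemma~\ref{lem:kinf}. For (E2) the method of types \cite[Theorem 11.2.1]{CT} gives the bound $(n+1)^Se^{-S\ell_n}$. For (E3) and (E4) we use the inequalities of Bernstein and Hoeffding. Summing over $z$ and the powers of two $n$ shows $\Pr(\sE)\ge1-\delta/2$.

\subsection{Optimism and Span}

The following lemma does not require $p_z\in\sQ(z)$.

\begin{lemma}\label{lem:plan}
Let $\sU$ be an operator of the form \eqref{eq:op} with rewards $\tilde r$ in $[0,1]$. Suppose that for all $z$ and $y$ some $q\in\sQ(z)$ has $qd_y\le p_zd_y$. Let $u$ be any function and $\bar\rho:=\max(\sU u-u)$. Then
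\begin{itemize}
\item[(i)] $\bar\rho\ge\min\tilde r$ and $\min(\sU u-u)\le1$;
\item[(ii)] $\bar\rho\ge\rho$ whenever $\sU h\ge h+\rho$ for some $h$;
\item[(iii)] $\spn(u)\le\bar\rho D$.
\end{itemize}
\end{lemma}
\begin{proof}
The operator is monotone and commutes with adding constants. Hence
\begin{equation}\label{eq:comp}
(\sU u-u)(s)\ge(\sU v-v)(s)\quad\text{if $s$ minimizes $u-v$.}
\end{equation}
Comparing $u$ with the zero function in both directions gives (i), and $v=h$ gives (ii). For (iii), fix $y$ and $\lambda>\bar\rho\ge0$, and let $v=-\lambda d_y$. By \eqref{eq:hit} and the assumption, $(\sU v-v)(s)\ge\lambda$ for all $s\ne y$. By \eqref{eq:comp}, no such $s$ minimizes $u+\lambda d_y$. Thus $u(y)\le u(s)+\lambda D$ for all $s$. Now let $\lambda$ decrease to $\bar\rho$.
\end{proof}

On $\sE$, the assumption of the lemma holds by (E1). Moreover, (E1), (E4) and \eqref{eq:bell} give $\sU^jh^j\ge h^j+\rho^{*,j}$. Since $\spn(\sU^ju^j-u^j)\le\eta$, we have $\rho^{*,j}\le\bar\rho\le1+\eta$. So in every episode that uses \eqref{eq:conf},
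\begin{equation}\label{eq:opt}
\sU^ju^j-u^j\ge\rho^{*,j}-\eta\qquad\text{and}\qquad\spn(u^j)\le2D .
\end{equation}

\begin{remark}\label{rem:plan}
Planning is feasible whether or not $\sE$ holds. As $-\log(1-\eta)\le2\eta\le\eps_{n(z)}$, each $\sQ(z)$ contains, for any state, a distribution giving it mass at least $\eta$. For $0<\gamma<1$ let $w$ be the fixed point of the contraction $w\mapsto\sU(\gamma w)$. Then $0\le w\le1/(1-\gamma)$ and $\min w\ge\gamma(\min w+\eta\,\spn(w))$, so that $\spn(w)\le1/(\gamma\eta)$. With $1-\gamma=\eta^2/4$, the function $u=\gamma w$ has $\spn(\sU u-u)=(1-\gamma)\spn(w)\le\eta/2$. Iterating the contraction reaches accuracy $\eta$ after a number of iterations polynomial in $1/\eta$.
\end{remark}

\subsection{Counting Moves}

Fix $T$ and order the moves of the first $T$ steps by step and then by agent. For move $i$, let $z_i=(s_i,a_i)$ be the pair played and $s_i'$ the next state. Let $h_i$ and $\Delta_i$ be the bias and the gap in the task $j$ of the moving agent, and abbreviate $p_i:=p_{z_i}$ and $\sigma_i:=\sigma_{p_i}$. Let $n_i:=n(z_i)$ and $n_i':=n^j(z_i)$, taken at the beginning of the step.

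We call the move \textit{regular} if neither of these two numbers changes at the end of the step. In that case both are positive. Each rounded count changes at most $1+\log_2\tau\le L-1$ times. Hence every agent makes at most $2SAL$ irregular moves and goes through at most $2SAL$ episodes (in each phase, if there are two). For each $z$ and $n$, fewer than $n$ regular moves have $z_i=z$ and $n_i=n$. The same holds within each task for $n_i'$. Summing over powers of two and using Cauchy--Schwarz over $z$, we get
\begin{equation}\label{eq:count}
\sum_{\reg}\frac1{n_i}\le SAL,\qquad
\sum_{\reg}\frac1{\sqrt{n_i}}\le4\sqrt{SA\tau},\qquad
\sum_{\reg,\ \text{task }j}\frac1{\sqrt{n_i'}}\le4\sqrt{SA\tau_j}.
\end{equation}
Also, $\eps_{n_i}\le L/n_i$ and $\eps_{n_i'}\le L/n_i'$.

We use Freedman's inequality in the following form, which follows from $e^x\le1+x+x^2$ for $x\le1$ and Markov's inequality. If $X_i\le b$ are martingale differences and $0<\lambda\le1/b$ is fixed, then with probability at least $1-e^{-L}$,
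\begin{equation}\label{eq:free}
\sum_iX_i\le\lambda\sum_i\E[X_i^2\mid\text{past}]+L/\lambda .
\end{equation}

\subsection{The Sum of the Gaps}

The next lemma is stated for a subset of the moves, so that it can be used again for Theorem~\ref{thm:ind}. Let $\Lambda_k:=DSAL(SL+k)$.

\begin{lemma}\label{lem:main}
Fix $k$ agents and an interval of steps up to $T$ in which \eqref{eq:conf} is used. Let $J$ be the set of their moves in this interval, and $J_{\reg}$ the set of the regular ones. On $\sE$, outside an event of probability $2e^{-L}$,
\begin{align}
\sum_{i\in J}\sigma_i(h_i)^2&\le\bar V:=4H|J|+18kH^2L,\label{eq:var}\\
\sum_{i\in J}\Delta_i&\lesssim\sum_{i\in J_{\reg}}\Big(\sigma_i(h_i)\sqrt{L/n_i}+\sqrt{L/n_i'}\Big)+\Lambda_k.\label{eq:gaps}
\end{align}
\end{lemma}
\begin{proof}
We drop the indices $i$ and $j$ when considering a single move.

\textit{Variance.} Let $f:=\max h-h\in[0,H]$. By \eqref{eq:bell}, $f(s)-pf=ph-h(s)\le1$. Therefore
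\[
\sigma(h)^2\le p\big((f-f(s))^2\big)=p(f^2)-f(s)^2+2f(s)(f(s)-pf)\le p(f^2)-f(s)^2+2H .
\]
Let $V$ be the left side of \eqref{eq:var}. Telescoping along the path of each agent gives $V\le2H|J|+kH^2+\sum_iX_i$, where $X_i:=p_i(f_i^2)-f_i(s_i')^2\le H^2$. The conditional variance of $X_i$ is at most $4H^2\sigma_i(h_i)^2$. By \eqref{eq:free} with $\lambda=1/(8H^2)$ we have $\sum_iX_i\le V/2+8H^2L$, and \eqref{eq:var} follows.

\textit{One move.} Let $u$ be the function of the current episode, and let $q\in\sQ(z)$ maximize $qu$. Let $g$ be $u-h$, shifted so that $\min g=3D$. By \eqref{eq:opt}, $g$ takes values in $[3D,6D]$ and $\rho^*-\eta\le\tilde r(z)+qu-u(s)$. Inserting $\rho^*=\Delta+r(z)+ph-h(s)$ yields
\begin{equation}\label{eq:one}
\Delta\le\beta+pg-g(s)\qquad\text{for every }\beta\ge\eta+\tilde r(z)-r(z)+(q-p)u .
\end{equation}
For an irregular move we take $\beta:=4D$. For a regular move, write $\eps=\eps_{n_i}$, $\eps'=\eps_{n_i'}$ and
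\[
(q-p)u=(q-\hat p)u+(\hat p-p)h+(\hat p-p)g .
\]
By Lemma~\ref{lem:hel}, (E2), (E3) and $\sigma(u)\le\sigma(h)+\sigma(g)$,
\begin{align*}
(q-\hat p)u&\le2\sqrt\eps\,\sigma_{\hat p}(u)+2D\eps\le2\sqrt\eps\big(\sigma(h)+\sigma(g)+2D\sqrt{S\eps}\big)+2D\eps,\\
(\hat p-p)h&\le\sqrt{2\eps}\,\sigma(h)+D\eps,\\
(\hat p-p)g&\le2\sqrt{S\eps}\,\sigma(g)+3DS\eps .
\end{align*}
Further, $\eta\le\eps$, and $\tilde r(z)-r(z)\le2\sqrt{\eps'}$ by (E4). So we may take
\[
\beta:=2\sqrt{\eps'}+4\sqrt\eps\,\sigma(h)+4\sqrt{S\eps}\,\sigma(g)+11DS\eps .
\]

\textit{A potential that absorbs $\sigma(g)$.} Let $\phi:=g^2/(6D)$ and $\omega:=g(s)/(3D)\in[1,2]$. Expanding the square,
\[
p\phi-\phi(s)=\omega\,(pg-g(s))+\frac{p\big((g-g(s))^2\big)}{6D}\ge\omega\,(pg-g(s))+\frac{\sigma(g)^2}{6D}.
\]
We multiply \eqref{eq:one} by $\omega$. As $\Delta\ge0$ and $\beta\ge0$, this gives
\[
\Delta\le2\beta+p\phi-\phi(s)-\frac{\sigma(g)^2}{6D}.
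\]
Now $8\sqrt{S\eps}\,\sigma(g)\le\sigma(g)^2/(12D)+192DS\eps$. With $\Gamma:=p\phi-\phi(s)-\sigma(g)^2/(12D)$ we arrive at
\begin{equation}\label{eq:two}
\Delta\le\Gamma+\begin{cases}4\sqrt{\eps'}+8\sqrt\eps\,\sigma(h)+214DS\eps&\text{for a regular move,}\\ 8D&\text{otherwise.}\end{cases}
\end{equation}

\textit{Summation.} In episodes with $\spn(u)>2D$, which do not occur on $\sE$, define $g$ to be the constant $3D$. Then $X_i':=p_i\phi_i-\phi_i(s_i')\le5D$ are martingale differences. Their conditional variance is at most $4\sigma_i(g_i)^2$, because $x^2/(6D)$ is $2$-Lipschitz on $[3D,6D]$. By \eqref{eq:free} with $\lambda=1/(48D)$,
\[
\sum_{i\in J}X_i'\le\sum_{i\in J}\frac{\sigma_i(g_i)^2}{12D}+48DL .
\]
The terms $\phi_i(s_i')-\phi_i(s_i)$ telescope to at most $5D$ per agent and episode. Hence $\sum_{J}\Gamma_i\le48DL+10kDSAL$. In \eqref{eq:two}, the irregular moves add at most $16kDSAL$, and by \eqref{eq:count} the terms $214DS\eps$ add at most $214DS^2AL^2$. This proves \eqref{eq:gaps}.
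\end{proof}

We record a consequence of \eqref{eq:var}. For $J'\subseteq J_{\reg}$ let $W(J'):=\sum_{i\in J'}1/n_i$, which is at most $SAL$. Cauchy--Schwarz and $H\sqrt{kSAL^3}\le H(SAL^2+kL)\le\Lambda_k$ give
\begin{equation}\label{eq:cs}
\sum_{i\in J'}\sigma_i(h_i)\sqrt{L/n_i}\le\sqrt{L\,W(J')\,\bar V}\lesssim\sqrt{H|J|\,L\,W(J')}+\Lambda_k .
\end{equation}

\subsection{Completing the Proof}

Apply Lemma~\ref{lem:main} to all moves, so that $k=\aleph$ and $|J|=\tau$. By \eqref{eq:count}, the terms $\sqrt{L/n_i'}$ sum to at most $4\sum_j\sqrt{SA\tau_jL}$. We split the terms $\sigma_i(h_i)\sqrt{L/n_i}$ at $n_0:=\tau/(HSA)$. Since $\sigma_i(h_i)\le H$, the regular moves with $n_i\le n_0$ contribute at most $4HSA\sqrt{n_0L}=4\sqrt{HSA\tau L}$.

Let $J'$ consist of the other regular moves. If $z$ is visited $N(z)$ times, then at most $1+\log_2(1+N(z)/n_0)$ powers of two lie in $(n_0,N(z)]$, and each adds at most one to $W(J')$. By Jensen's inequality, $W(J')\le SA(1+\log_2(1+H))$. So by \eqref{eq:cs} the contribution of $J'$ is $\lesssim\sqrt{H\log(4H)SA\tau L}+\Lambda_\aleph$. Thus $\sum_i\Delta_i$ obeys the bound of the theorem.

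It remains to sum the other three terms of \eqref{eq:dec}. The last one telescopes to at most $\aleph H$. By Azuma--Hoeffding, the reward noise sums to at most $\sqrt{\tau L}$ with probability $1-e^{-L}$. By \eqref{eq:var} and \eqref{eq:free} with $\lambda=\sqrt{L/\bar V}\le1/H$,
\[
\sum_i\big(p_ih_i-h_i(s_i')\big)\le2\sqrt{\bar VL}\lesssim\sqrt{H\tau L}+\Lambda_\aleph
\]
outside a further event of probability $e^{-L}$. Since $\tau\ge T$, the exceptional events for a given $T$ have total probability at most $4e^{-L}\le\delta/(20(T+1)^2)$. A union bound over $T$, together with $\Pr(\sE)\ge1-\delta/2$, finishes the proof.\qed

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

\subsection{The Environment}

There are $K:=\lceil S/2\rceil$ \textit{lower} states $0,\dots,K-1$, and $s_1=0$. Each of the first $\lfloor S/2\rfloor$ lower states has an \textit{upper} twin. Let $\theta:=4/D\le1/4$.
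\begin{itemize}
\item In a lower state $x$, two \textit{walk} actions lead to $2x$ and to $2x+1$ modulo $K$.
\item If $x$ has a twin, the other $A-2$ actions are \textit{trials}. A trial leads to the twin with probability $\theta$ and otherwise stays in $x$. If $x$ has no twin, the other actions are copies of a walk action.
\item In an upper state, every action leads to its lower twin with probability $\theta$ and otherwise stays.
\end{itemize}
Call this kernel $p^0$. The set $Z$ of trial pairs satisfies $\max\{4,SA/5\}\le|Z|\le SA$. For $z\in Z$ and $\xi\in[0,1]$, the kernel $p^{z,\xi}$ is obtained by raising the success probability of $z$ to $\theta(1+\xi)$. Any lower state can be reached from any other by $\lceil\log_2K\rceil$ walks. So all these kernels have diameter at most $2/\theta+\lceil\log_2K\rceil\le D$.

We use the following averaging argument. Let $P_0$ and $P_z$, $z\in Z$, be laws of the joint history with $\frac1{|Z|}\sum_z\KL(P_0\|P_z)\le\frac1{288}$. Let $Y_z\ge0$ be functions of the history with $\sum_zY_z\le\nu$. Then the inequalities of Pinsker and Jensen give
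\begin{equation}\label{eq:avg}
\frac1{|Z|}\sum_z\E_zY_z\le\frac\nu{|Z|}+\frac\nu{24}\le\frac{7\nu}{24}.
\end{equation}
Suppose that $P_z$ differs from $P_0$ only in that one Bernoulli parameter is $b$ instead of $a$. By the chain rule, $\KL(P_0\|P_z)$ is then at most $(a-b)^2/(b(1-b))$ times the expected number of draws from that distribution under $P_0$.

\subsection{The Cost of Learning the Transitions}

A \textit{climber} receives reward $1$ in upper states and $0$ in lower states. A \textit{walker} receives reward $1$ for walk actions in lower states and $0$ otherwise.

\begin{lemma}\label{lem:climb}
Suppose that every agent is a climber or a walker, and that the climbers make $\nu$ moves in total. Under $p^0$ their total expected regret is nonnegative. If the expected number of trials of all agents under $p^0$ is at most $N$, where $N\ge DSA$, then under some $p^{z,\xi}$ the total expected regret of the climbers is at least $c\,\nu\sqrt{DSA/N}$.
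\end{lemma}
\begin{proof}
Under $p^{z,\xi}$, walking to $z$ and repeating it gives a climber the average reward $\rho:=\frac{1+\xi}{2+\xi}\in[\frac12,\frac23]$. Let $v$ be $0$ on lower states and $1/(\theta(2+\xi))$ on upper states. The quantity $\rho+v(s)-r(s,a)-p^{z,\xi}_{s,a}v$ equals $0$ in upper states and at $z$. It equals $\xi/(2+\xi)$ for the other trials and $\rho$ for walks, and both values are at least $\xi/3$.

Let $U$ and $Y_z$ count the moves of the climbers in upper states and at $z$, respectively. We sum the above quantity over their moves, take expectations, and use that $v$ is minimal in $s_1$. This gives
\[
\rho\nu-\E_zU\ge\tfrac\xi3\,\E_z[\nu-U-Y_z]\ge0 .
\]
The left side is a lower bound on the expected regret of the climbers, and $\xi=0$ gives the first claim. The inequality also shows $\E_zU\le2\nu/3$. So the expected regret is at least $\frac\xi3(\frac\nu3-\E_zY_z)$.

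Choose $\xi:=\frac1{24}\sqrt{|Z|/(\theta N)}\le1$. The average divergence is at most $2\theta\xi^2N/|Z|=1/288$. By \eqref{eq:avg}, for some $z$ the expected regret is at least $\xi\nu/72$. Finally, $|Z|/\theta\ge DSA/20$.
\end{proof}

Making all agents climbers and taking $\nu=N=\tau$ gives an instance with $\E\Rm_T\ge c\sqrt{DSA\tau}$.

\subsection{The Cost of Learning the Rewards}

Use the kernel $p^0$ and draw $z_1,\dots,z_m$ independently and uniformly from $Z$. In task $j$ all rewards are Bernoulli with mean $\frac12$, except that $z_j$ has mean $\frac12+\xi_j$, where $\xi_j:=\frac1{48}\sqrt{|Z|/\tau_j}\le\frac1{48}$. An agent that keeps choosing $z_j$ plays it half of the time, so $\rho^{*,j}\ge(1+\xi_j)/2$. Let $Y_z$ count the moves at $z$ in task $j$. The expected regret in this task is at least $\xi_j(\tau_j/2-\E Y_{z_j})$.

Condition on the special pairs of all other tasks, and let $P_0$ be the law under which task $j$ has no special pair. The average divergence is at most $8\xi_j^2\tau_j/|Z|=1/288$. By \eqref{eq:avg}, the expected regret in task $j$, averaged over $z_j$, is at least $5\xi_j\tau_j/24\ge c\sqrt{SA\tau_j}$. Summing over $j$ shows that some choice of $z_1,\dots,z_m$ has $\E\Rm_T\ge c\sum_j\sqrt{SA\tau_j}$. The larger of our two lower bounds is at least half their sum, which proves the theorem.\qed

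\begin{remark}\label{rem:old}
Let all agents be climbers under $p^0$ in the parallel setting. Let $S=A=4$ and $T=D/16$, with $D$ a multiple of $16$. At each step up to $T$, an agent is in an upper state with probability at most $T\theta=1/4$. As $\rho^*\ge1/2$, every algorithm has $\E\Rm_T\ge\aleph T/4$. Since $\Rm_T\le\aleph T$, a bound that holds with probability $7/8$ must be at least $\aleph T/8=\aleph D/128$. For $\aleph=D^2$ this is of order $D^3$, whereas \eqref{eq:old} is $O(D^{5/2}\sqrt{\log D})$.
\end{remark}

\section{Proof of Theorem~\ref{thm:ind}}

We may assume $T_0<T$, as the bounds are trivial otherwise. Let $\tau_0:=\aleph T_0$. The assumptions imply $DS^2A\le\sqrt{SAT}$, and hence
\begin{equation}\label{eq:small}
T_0\ge48DSAL,\qquad\Lambda_1\le LT_0,\qquad\sqrt{SATL}\le T_0 .
\end{equation}
We first show that after exploration no agent can spend much time in poorly sampled pairs.

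\begin{lemma}\label{lem:cover}
Let $J$ be the set of moves of a fixed agent in steps $T_0+1,\dots,T$. On $\sE$, outside an event of probability $2e^{-L}$,
\[
W(J_{\reg})\lesssim\frac{SAL^2\,T}{T+\tau_0}.
\]
\end{lemma}
\begin{proof}
If $\tau_0\le56^2LT$, this follows from $W(J_{\reg})\le SAL$. So let $\tau_0>56^2LT\ge56^2D^2S^2AL$.

By (E2), the sets in \eqref{eq:expl} contain the true $p_z$, so Lemma~\ref{lem:plan} applies to every exploration episode. It gives $\bar\rho\ge\min\tilde r=2\eta$, and therefore $\sU u-u\ge\bar\rho/2$. It also shows that $w:=u/\bar\rho$ has span at most $D$. In the two applications of Azuma--Hoeffding below, we replace $w$ by $0$ whenever its span exceeds $D$, which changes nothing on $\sE$. Among all exploration episodes choose one with the smallest $\bar\rho$, and mark its quantities by the index $\circ$.

For a regular exploration move, let $q\in\sQ(z_i)$ be the maximizer. Pinsker's inequality gives $\|q-p_i\|_1\le2\sqrt{2SL/n_i}$. Dividing $\sU u-u\ge\bar\rho/2$ by $\bar\rho$, we obtain
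\[
\frac12\le\frac1{n_i\bar\rho_\circ}+D\sqrt{2SL/n_i}+p_iw_i-w_i(s_i).
\]
For an irregular move, $\frac12\le2D+p_iw_i-w_i(s_i)$ holds trivially. By telescoping and Azuma--Hoeffding, the terms $p_iw_i-w_i(s_i)$ sum to at most $2\aleph DSAL+D\sqrt{\tau_0L}$ with probability $1-e^{-L}$. We sum over all $\tau_0$ exploration moves and use \eqref{eq:count} for the first $T_0$ steps. This yields
\[
\frac{\tau_0}2\le\frac{SAL}{\bar\rho_\circ}+7DS\sqrt{A\tau_0L}+6\aleph DSAL .
\]
Each of the last two terms is at most $\tau_0/8$. Hence $\bar\rho_\circ\le4SAL/\tau_0$.

Since $p_z\in\sQ_\circ(z)$ and $\sU_\circ u_\circ-u_\circ\le\bar\rho_\circ$, every pair $z=(s,a)$ satisfies
\[
\tilde r_\circ(z)\le\bar\rho_\circ\big(1+w_\circ(s)-p_zw_\circ\big).
\]
Counts never decrease, so $1/n_i\le\tilde r_\circ(z_i)$ for $i\in J_{\reg}$. The function $w_\circ$ is determined by the first $T_0$ steps. Telescoping and Azuma--Hoeffding therefore give, with probability $1-e^{-L}$,
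\[
W(J_{\reg})\le\sum_{i\in J}\tilde r_\circ(z_i)\le\bar\rho_\circ\big(T+D+D\sqrt{TL}\big)\le3\bar\rho_\circ T\sqrt L ,
\]
where we used $T\ge D^2$. As $\tau_0\ge T$, the claim follows.
\end{proof}

The exploration phase costs each agent at most $T_0$. For the later moves $J$ of a single agent, \eqref{eq:gaps}, \eqref{eq:cs}, \eqref{eq:count} and Lemma~\ref{lem:cover} give
\[
\sum_{i\in J}\Delta_i\lesssim L^{3/2}\,T\sqrt{\frac{HSA}{T+\tau_0}}+\sqrt{SATL}+\Lambda_1
\]
with probability at least $1-\delta/2-4e^{-L}\ge1-1/T$. The sum never exceeds $2DT$, so the exceptional event adds at most $2D$ to its expectation. The first claim now follows from \eqref{eq:dec} and \eqref{eq:small}.

For the second claim let $J$ consist of the later moves of all agents, and use $W(J_{\reg})\le SAL$ in \eqref{eq:cs}. With probability at least $1-1/T$,
\[
\sum_{i\in J}\Delta_i\lesssim L\sqrt{HSA\aleph T}+\aleph\sqrt{SATL}+\Lambda_\aleph .
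\]
Since $\Lambda_\aleph\le\aleph\Lambda_1$, we conclude in the same way.\qed

\section{Proof of Theorem~\ref{thm:indlow} and Corollary~\ref{cor:ind}}

\begin{proof}[Proof of Theorem~\ref{thm:indlow}]
In the environment of Appendix~\ref{app:low}, let agent $1$ be a climber and all others walkers. The optimal average reward of a walker is $1$, so its regret is at least its number of trials. Under $p^0$ the expected regret of the climber is nonnegative. Hence the walkers together make at most $\Bm$ trials in expectation, while the climber makes at most $T$. Now apply Lemma~\ref{lem:climb} with $\nu=T$ and $N=T+\Bm$. All instances used here have the same reward functions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ind}]
By Theorems~\ref{thm:low} and~\ref{thm:indlow}, the conditions \eqref{eq:region} are necessary up to constants. Conversely, if they hold, then $T_0:=\lceil48L\Bm/\aleph\rceil$ is admissible in Theorem~\ref{thm:ind}. Since $\Bm/\aleph\le\Bi$, this gives mutual regret $\lesssim L^3\Bm$ and individual regret $\lesssim L^3\Bi$.

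For the last claim let $\Psi:=(DSAT^2/\aleph)^{1/3}$, so that $T\sqrt{DSA/(\aleph\Psi)}=\Psi$. Theorem~\ref{thm:ind} gives $\tilde O(\sqrt{DSAT})$ for $T_0=\lceil48L\sqrt{SAT}\rceil$, and $\tilde O(\sqrt{SAT}+\Psi)$ for $T_0=\lceil48L\sqrt{SAT}+\Psi\rceil$. For the lower bound take $\Bm=\aleph\Bi$. Theorem~\ref{thm:low} gives $\Bi\ge c\sqrt{SAT}$. Theorem~\ref{thm:indlow} gives $\Bi\ge c\sqrt{DSAT}$ if $\aleph\Bi\le T$, and $\Bi\ge c\Psi$ otherwise.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AGA} M.~Agarwal, B.~Ganguly, and V.~Aggarwal. Communication efficient parallel reinforcement learning. In \textit{UAI}, 2021.
\bibitem{ACDK} N.~Alon, N.~Cesa-Bianchi, O.~Dekel, and T.~Koren. Online learning with feedback graphs: Beyond bandits. In \textit{COLT}, 2015.
\bibitem{ACFS} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \textit{SIAM J. Comput.}, 32, 2002.
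\bibitem{AOM} M.~G. Azar, I.~Osband, and R.~Munos. Minimax regret bounds for reinforcement learning. In \textit{ICML}, 2017.
\bibitem{BF} J.~Baek and V.~Farias. Fair exploration via axiomatic bargaining. In \textit{NeurIPS}, 2021.
\bibitem{BT} P.~Bartlett and A.~Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. In \textit{UAI}, 2009.
\bibitem{BZ} V.~Boone and Z.~Zhang. Achieving tractable minimax optimal regret in average reward MDPs. In \textit{NeurIPS}, 2024.
\bibitem{BK} A.~Burnetas and M.~Katehakis. Optimal adaptive policies for Markov decision processes. \textit{Math. Oper. Res.}, 22, 1997.
\bibitem{cappe} O.~Capp\'e, A.~Garivier, O.-A. Maillard, R.~Munos, and G.~Stoltz. Kullback--Leibler upper confidence bounds for optimal sequential allocation. \textit{Ann. Statist.}, 41, 2013.
\bibitem{CZ} Z.~Chen and Z.~Zhang. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.
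\bibitem{CT} T.~Cover and J.~Thomas. \textit{Elements of Information Theory}. Wiley, 2nd edition, 2006.
\bibitem{FCG} S.~Filippi, O.~Capp\'e, and A.~Garivier. Optimism in reinforcement learning and Kullback--Leibler divergence. In \textit{Allerton}, 2010.
\bibitem{HT} J.~Honda and A.~Takemura. An asymptotically optimal bandit algorithm for bounded support models. In \textit{COLT}, 2010.
\bibitem{JOA} T.~Jaksch, R.~Ortner, and P.~Auer. Near-optimal regret bounds for reinforcement learning. \textit{J. Mach. Learn. Res.}, 11, 2010.
\bibitem{LRM} T.~Lancewicki, A.~Rosenberg, and Y.~Mansour. Cooperative online learning in stochastic and adversarial MDPs. In \textit{ICML}, 2022.
\bibitem{lazaric} A.~Lazaric. Transfer in reinforcement learning: A framework and a survey. In \textit{Reinforcement Learning: State-of-the-Art}. Springer, 2012.
\bibitem{LYCF} G.~Li, Y.~Yan, Y.~Chen, and J.~Fan. Minimax-optimal reward-agnostic exploration in reinforcement learning. arXiv:2304.07278, 2023.
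\bibitem{menard} P.~M\'enard, O.~D. Domingues, A.~Jonsson, E.~Kaufmann, E.~Leurent, and M.~Valko. Fast active learning for pure exploration in reinforcement learning. In \textit{ICML}, 2021.
\bibitem{puterman} M.~Puterman. \textit{Markov Decision Processes}. Wiley, 1994.
\bibitem{RC} O.~Ridel and A.~Cohen. Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363, 2026.
\bibitem{TM} M.~S. Talebi and O.-A. Maillard. Variance-aware regret bounds for undiscounted reinforcement learning in MDPs. In \textit{ALT}, 2018.
\bibitem{taylor} M.~Taylor and P.~Stone. Transfer learning for reinforcement learning domains: A survey. \textit{J. Mach. Learn. Res.}, 10, 2009.
\bibitem{tiapkin} D.~Tiapkin et al. From Dirichlet to Rubin: Optimistic exploration in RL without bonuses. In \textit{ICML}, 2022.
\bibitem{TO} A.~Tuynman and R.~Ortner. Quantification of transfer in reinforcement learning via regret bounds for learning agents. arXiv:2202.01182, 2022.
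\bibitem{WJC} J.~Woo, G.~Joshi, and Y.~Chi. Exploration via exploitation: The blessing of reward diversity in personalized federated RL. arXiv:2611.12964, 2026.
\bibitem{WBY} J.~Wu, V.~Braverman, and L.~Yang. Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. In \textit{NeurIPS}, 2021.
\bibitem{ZZC} G.~Zamir, M.~Zurek, and Y.~Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.
\bibitem{ZW} C.~Zhang and Z.~Wang. Provably efficient multi-task reinforcement learning with model transfer. In \textit{NeurIPS}, 2021.
\bibitem{ZJ} Z.~Zhang and X.~Ji. Regret minimization for reinforcement learning by evaluating the optimal bias function. In \textit{NeurIPS}, 2019.
\bibitem{ZJD} Z.~Zhang, X.~Ji, and S.~Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. In \textit{COLT}, 2021.
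\end{thebibliography}

\end{document}
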